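# Exact convergence rates of the Heavy-Ball method on individual convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a small friction $\alpha$, the Heavy Ball ODE minimizes a $C^2$ strongly convex function at the rate $e^{-\alpha t}$. Without smoothness, Aujol, Dossal and Rondepierre obtained $e^{-2\alpha t/3}$ and showed on one-dimensional examples that this is the worst case. We ask what the rate is on a *given* function. For every convex function with quadratic growth which is semialgebraic or subanalytic near its minimizer, we compute the exact exponent for all frictions, and hence the best friction. Below an explicit threshold the exponent is $2\alpha/(1+2\theta)$, where $\varepsilon^\theta$ is the order of the smallest width of the sublevel set at height $\varepsilon$. The lower bound needs no regularity and comes from Gromov's non-squeezing theorem. In particular, $2\alpha/3$ is the true exponent of every strongly convex function with a two-sided kink at its minimizer. Degenerate group LASSO problems have the exponent $4\alpha/5$.

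**Key-words** Heavy Ball method, rate of convergence, Lyapunov function, non smooth optimization, symplectic non-squeezing, o-minimal structures.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R$ be a convex, possibly non differentiable function with a unique minimizer $x^*$, and let $F^*=F(x^*)$. We study the Heavy Ball system
$$0\in\ddot x(t)+\alpha\dot x(t)+\partial F(x(t)).\tag{1}$$

If $F$ is $\mu$-strongly convex and of class $C^2$, and $\alpha<2\sqrt\mu$, Polyak [20] showed that $F(x(t))-F^*$ decays with the exponent $\alpha$. Aujol, Dossal and Rondepierre [5] assumed only quasi-strong convexity and obtained the exponent $2\alpha/3$ for $\alpha\leqslant3\sqrt{\mu/2}$. They applied this bound to the LASSO, and they proved that it cannot be improved for $|x|+\frac\mu2x^2$. This settles the worst case over a class of functions. It leaves three questions about the function that one actually has to minimize:

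1. Is the exponent $2\alpha/3$ exceptional, or does it occur on ordinary non smooth problems in any dimension?
2. Which feature of $F$ determines its exponent?
3. What is the best friction for a given $F$?

The answers involve two local quantities. The first is the growth constant
$$\mu_*=\liminf_{x\to x^*}\frac{2(F(x)-F^*)}{\|x-x^*\|^2}\in[0,+\infty].$$
The second is the smallest width $w(\varepsilon)$ of the set $\{F\leqslant F^*+\varepsilon\}$. Suppose that $\mu_*>0$ and that $F$ is tame, for instance semialgebraic (Definition 2). Then $w(\varepsilon)\sim c\,\varepsilon^\theta$ for some $\theta\in[\frac12,1]$. Our main result is that the exact exponent of (1) on $F$ is
$$\rho=\begin{cases}\dfrac{2\alpha}{1+2\theta}&\text{if }\alpha\leqslant\alpha_*,\\[2mm] \alpha-\sqrt{\alpha^2-4\mu_*}&\text{if }\alpha\geqslant\alpha_*,\end{cases}\qquad\text{where }\ \alpha_*=(1+2\theta)\sqrt{\frac{\mu_*}{2\theta}}.\tag{2}$$
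When $\mu_*$ is finite, the best friction is therefore $\alpha_*$, with exponent $\sqrt{2\mu_*/\theta}$. The rates of [20] and [5] are the endpoints $\theta=\frac12$ and $\theta=1$ of this formula.

| Hypotheses on $F$ | References | Values of $\alpha$ | Exponent | Optimality |
|---|---|---|---|---|
| $C^2$, strongly convex | [20] | $(0,2\sqrt\mu)$ | $\alpha$ | each $F$ |
| quasi-strongly convex | [5] | $(0,3\sqrt{\mu/2}]$ | $2\alpha/3$ | worst $F$ |
| quasi-strongly convex, two-sided kink | Theorem 2 | $(0,3\sqrt{\mu/2}]$ | $2\alpha/3$ | each $F$ |
| tame, $\mu_*>0$ | Theorem 3 | $(0,+\infty)$ | formula (2) | each $F$ |

Later work on (1) also concerns classes of functions. Upper bounds under quadratic growth or the Polyak-Łojasiewicz inequality are given in [6, 7, 2]. Pasechnyuk-Vilensky and Takáč [19] identify the infimum of the exponents over all strongly convex functions and all solutions.

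The closest results to (2) rely on the flatness condition $\langle\nabla F(x),x-x^*\rangle\geqslant\gamma(F(x)-F^*)$. For vanishing frictions, it gives exponents proportional to $2\gamma/(\gamma+2)$ [8, 4]. This matches (2) for $\|x\|^\gamma$, $1\leqslant\gamma\leqslant2$, where $\theta=1/\gamma$. But $\gamma$ does not determine the rate. If $F$ is not differentiable at $x^*$, no $\gamma>1$ is admissible, and yet Section 4 gives such functions with the exponents $2\alpha/3$, $4\alpha/5$ and $\alpha$.

The first line of (2) has a simple explanation. Friction multiplies areas in phase space by $e^{-\alpha t}$. A body with energy $\varepsilon$ has speed $\mathcal O(\varepsilon^{1/2})$ and lies in a slab of width $\varepsilon^\theta$. One thus expects $\varepsilon^{\theta+1/2}\gtrsim e^{-\alpha t}$. For $n=1$ this is Liouville's theorem. For $n>1$, volumes only see an average over all directions: for a non degenerate LASSO solution with $k$ zero entries, they lead to $2n\alpha/(2n+k)$ instead of $2\alpha/3$. Gromov's non-squeezing theorem [13] lets us apply the area argument to the thinnest direction alone, however it is coupled to the others.

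The conformally symplectic nature of (1) is classical [16] and has been used to study momentum methods [11, 18]. Symplectic rigidity has been applied to energy transfer in Hamiltonian PDEs [14] and to attractors of damped systems [3]. To our knowledge it has not been used for convergence rates in optimization. For the upper bound we start from the Lyapunov energy of [5], and we replace the radial field $x-x^*$ by a field adapted to the shape of the sublevel sets.

Section 2 introduces solutions, widths and tame functions. Section 3 states the convergence rates, including one for the friction $a/t$. Section 4 treats examples, and the longer proofs are gathered in Section 5.

## 2 Preliminaries: solutions and sublevel sets

Throughout, $F$ is convex and finite with a unique minimizer, so that the sets $K_\varepsilon=\{F\leqslant F^*+\varepsilon\}$ are compact. Balls are closed and have positive radius. We write $f\asymp g$ when $f/g$ stays between two positive constants.

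Fix $t_0>0$. In this section and in Section 3.1, the friction is any continuous function $\alpha(t)\geqslant0$, and $\Gamma(t)=\int_{t_0}^t\alpha$. A *solution* of (1) is a function $x\in W^{2,\infty}_{loc}([t_0,+\infty);\mathbb R^n)$ such that
$$g(t):=-\ddot x(t)-\alpha(t)\dot x(t)\in\partial F(x(t))\quad\text{for a.e. }t.$$
We do not assume that solutions are unique. The subgradient inequality gives $\frac d{dt}F(x)=\langle g,\dot x\rangle$ almost everywhere. Hence the mechanical energy satisfies
$$E=F(x)-F^*+\tfrac12\|\dot x\|^2,\qquad \dot E=-\alpha\|\dot x\|^2.\tag{3}$$
A solution *starts in* $B\subset\mathbb R^{2n}$ if $(x(t_0),\dot x(t_0))\in B$. We denote by $E_B(t)$ the supremum of $E(t)$ over these solutions.

**Lemma 1.** *Let $F_j\geqslant F$ be finite convex functions converging locally uniformly to $F$. Let $x_j$ solve (1) for $F_j$, with bounded initial conditions. Then a subsequence converges in $C^1$, on compact intervals, to a solution for $F$.*

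*Proof.* The energies are non increasing and $F_j\geqslant F$, so $x_j$ and $\dot x_j$ are uniformly bounded. The subgradients $g_j$ are then uniformly bounded too. Along a subsequence, $x_j\to x$ in $C^1_{loc}$ and $g_j\to g=-\ddot x-\alpha\dot x$ weakly-$*$. For $z\in\mathbb Q^n$ and any test function $\phi\geqslant0$, we pass to the limit in
$$\int\phi\,\big(F_j(z)-F_j(x_j)-\langle g_j,z-x_j\rangle\big)\,dt\geqslant0.$$
This gives $g\in\partial F(x)$ almost everywhere. ∎

By Jensen's inequality, Lemma 1 applies to the convolutions of $F$ with even mollifiers. In particular, solutions exist for all initial conditions. The next lemma transfers lower bounds from the energy to the values of $F$.

**Lemma 2.** *Assume that $\Gamma(t)\to+\infty$ and $0<p<2$. If $F(x(t))-F^*=o(e^{-p\Gamma(t)})$, then $E(t)=o(e^{-p\Gamma(t)})$. The same holds with $\mathcal O$ in place of $o$.*

*Proof.* By (3), $\frac d{dt}(e^{2\Gamma}E)=2\dot\Gamma e^{2\Gamma}(F(x)-F^*)$. It suffices to integrate. ∎

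**Definition 1** (Width)**.** The width of $F$ at height $\varepsilon$ is
$$w(\varepsilon)=\min_{\|e\|=1}\ \max_{x,x'\in K_\varepsilon}\langle e,x-x'\rangle.$$

For $\tau\geqslant1$, convexity gives $w(\varepsilon)\leqslant w(\tau\varepsilon)\leqslant\tau w(\varepsilon)$. Thus $w$ is continuous on $(0,+\infty)$.

**Definition 2** (Tame function)**.** $F$ is *tame* if its restriction to some ball centered at $x^*$ is definable in a polynomially bounded o-minimal expansion of the real field.

Semialgebraic and subanalytic functions are tame [9]. An example is any real analytic convex loss plus an $\ell^1$, group, total variation or nuclear norm penalty. We use two standard facts [9, 17].

- **(T1)** Sets and functions described by first order formulas in definable objects are definable. A definable family of non empty sets has a definable selection.
- **(T2)** A definable function $\phi:(0,\varepsilon_0)\to\mathbb R$ either vanishes near $0$, or satisfies $\phi(\varepsilon)\sim c\,\varepsilon^p$ as $\varepsilon\to0$, for some $c\neq0$ and $p\in\mathbb R$. In particular it has a limit if it is bounded.

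If $F$ is tame, then $w(\varepsilon)\sim c\,\varepsilon^\theta$, and we call $\theta$ the *width exponent* of $F$. Since $F$ is locally Lipschitz, $K_\varepsilon$ contains a ball with radius of order $\varepsilon$, so $\theta\leqslant1$. If $\mu_*>0$, then on every bounded set
$$\|x-x^*\|^2\leqslant C\,(F(x)-F^*),\tag{4}$$
and so $\theta\geqslant\frac12$.

## 3 Convergence rates

### 3.1 A lower bound for every convex function

**Theorem 1.** *Let $B\subset\mathbb R^{2n}$ be any ball, with radius $R$, and let $T\geqslant t_0$. There is a solution of (1) starting in $B$ such that*
$$w(E(T))\,\sqrt{2E(T)}\ \geqslant\ R^2e^{-\Gamma(T)}.$$

The bound does not involve the dimension or the center of $B$. The solution may depend on $T$. This dependence disappears when a matching upper bound is available.

**Lemma 3.** *Assume that $w(\varepsilon)=\mathcal O(\varepsilon^\theta)$ as $\varepsilon\to0$ for some $\theta>0$, and let $p=2/(1+2\theta)$. Assume that, for some $C$, all the solutions starting in a ball $B$ satisfy*
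$$E(T)\leqslant Ce^{-p(\Gamma(T)-\Gamma(t))}E(t)\qquad\text{for }t_0\leqslant t\leqslant T.\tag{5}$$
*Then one of them satisfies $E(t)\asymp e^{-p\Gamma(t)}$.*

*Proof.* The energies of these solutions are uniformly bounded. Theorem 1 therefore gives, for each $T$, a solution with $E(T)\geqslant ce^{-p\Gamma(T)}$, where $c>0$ does not depend on $T$. By (5), this solution satisfies $E(t)\geqslant(c/C)e^{-p\Gamma(t)}$ on the whole of $[t_0,T]$. Let $T\to+\infty$ and apply Lemma 1 with $F_j=F$. The upper bound is (5) with $t=t_0$. ∎

### 3.2 Functions with a kink

The friction is now a constant $\alpha>0$. We call $F$ *$\mu$-quasi-strongly convex* if
$$\langle g,x-x^*\rangle\geqslant F(x)-F^*+\frac\mu2\|x-x^*\|^2\qquad\text{for all }x\text{ and all }g\in\partial F(x).$$
Strongly convex functions have this property. We say that $F$ has a *two-sided kink* if $\partial F(x^*)$ contains two opposite non zero vectors.

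**Theorem 2.** *Let $F$ be $\mu$-quasi-strongly convex with a two-sided kink, and let $\alpha\leqslant3\sqrt{\mu/2}$. Every ball of $\mathbb R^{2n}$ contains the initial condition of a solution such that*
$$E(t)\asymp e^{-\frac{2\alpha}3t}\qquad\text{and}\qquad0<\limsup_{t\to+\infty}e^{\frac{2\alpha}3t}\big(F(x(t))-F^*\big)<+\infty.$$

Thus the bound of [5, Theorem 1] is attained, up to a constant factor, on each such function. Tameness is not required, and a kink in a single direction is enough.

The hypothesis holds whenever $F$ is not differentiable at $x^*$ and $0$ lies in the relative interior of $\partial F(x^*)$. For any convex function, this last condition holds at the minimizers of almost every linear perturbation [10]. In this sense $2\alpha/3$ is the normal exponent at a non smooth minimizer, which answers the first question.

### 3.3 The exact rate for tame functions

We use the convention $\alpha_*=+\infty$ when $\mu_*=+\infty$.

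**Theorem 3.** *Let $F$ be tame with $\mu_*>0$ and width exponent $\theta$. Let $\alpha>0$, let $\rho$ and $\alpha_*$ be given by (2), and let $B\subset\mathbb R^{2n}$ be a ball.*

- *If $\alpha<\alpha_*$, then $E_B(t)\asymp e^{-\rho t}$. Moreover, some solution starting in $B$ satisfies*
$$E(t)\asymp e^{-\rho t}\qquad\text{and}\qquad\limsup_{t\to+\infty}e^{\rho t}\big(F(x(t))-F^*\big)>0.$$
- *If $\alpha\geqslant\alpha_*$, then $E_B(t)\leqslant e^{-\rho t+o(t)}$. If in addition $\alpha=\alpha_*$, or $B$ is centered at $(x^*,0)$, then $E_B(t)=e^{-\rho t+o(t)}$.*

The two branches of (2) come from opposite features of the sublevel sets. For small friction the rate is limited by their thinnest direction, and for large friction by their longest one.

Slow initial conditions are dense when $\alpha<\alpha_*$. They are generic as soon as the Cauchy problem is well posed.

**Corollary 1.** *In the setting of Theorem 3, assume that $\alpha\leqslant\alpha_*$ and that each initial condition determines a unique solution. Then, for all initial conditions in a dense $G_\delta$ subset of $\mathbb R^{2n}$,*
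$$\limsup_{t\to+\infty}\frac1t\log\big(F(x(t))-F^*\big)=-\frac{2\alpha}{1+2\theta}.$$

*Proof.* For integers $k\geqslant t_0$, let $O_k$ be the set of initial conditions such that $E(t)>e^{-(\rho+1/k)t}$ for some $t\geqslant k$. It is open by Lemma 1 and uniqueness, and dense by Theorem 1. On $\bigcap_kO_k$, which is dense by Baire's theorem, $E$ is not $\mathcal O(e^{-rt})$ for any $r>\rho$. Lemma 2 and the upper bound of Theorem 3 conclude. ∎

These statements have two limits. We do not claim that the slow initial conditions have full measure in general. Also, the lower bounds concern continuous time. A proximal step is not symplectic, and inertial proximal schemes with a fixed step identify the support of a non degenerate LASSO solution in finitely many iterations [15].

### 3.4 Vanishing friction

The width exponent also governs the ODE associated with Nesterov's method [21, 1].

**Theorem 4.** *Let $F$ be tame with $\mu_*>0$. Let $\alpha(t)=a/t$ with $a>0$, and let $q=2a/(1+2\theta)$. For every ball $B$ we have $E_B(t)\asymp t^{-q}$. Moreover, some solution starting in $B$ satisfies $E(t)\asymp t^{-q}$ and $\limsup_{t\to+\infty}t^q(F(x(t))-F^*)>0$.*

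## 4 Examples

### 4.1 LASSO and group LASSO

Given a partition of the coordinates into groups $G$, consider the semialgebraic function
$$F(x)=\frac12\|Ax-b\|^2+\sum_G\|x_G\|.$$
The LASSO is the case where all groups are singletons. Assume that $\mu_*>0$, which holds for instance when $A$ is injective. Let $\zeta=A^\top(b-Ax^*)$. The optimality conditions read $\|\zeta_G\|\leqslant1$ and $\langle\zeta_G,x^*_G\rangle=\|x^*_G\|$.

**Proposition 1.** *For $\alpha\leqslant\alpha_*$, the exact exponent is:*

- *$2\alpha/3$ if $\|\zeta_G\|<1$ for some group;*
- *$4\alpha/5$ if $\|\zeta_G\|=1$ for all groups, and $x^*_G=0$ for some group of size at least $2$;*
- *$\alpha$ otherwise.*

*Proof.* We show that $\theta=1$, $\frac34$ and $\frac12$ respectively. We have
$$F(x)-F^*=\frac12\|A(x-x^*)\|^2+\sum_G\psi_G(x),\qquad\psi_G(x)=\|x_G\|-\langle\zeta_G,x_G\rangle\geqslant0.\tag{6}$$
If $\|\zeta_G\|<1$, then $\|x_G\|=\mathcal O(\varepsilon)$ on $K_\varepsilon$, and $\theta=1$.

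Assume now that all the $\zeta_G$ are unit vectors. If $x^*_G\neq0$, then $\psi_G$ is smooth near $x^*$ and minimal there, so $\psi_G(x)=\mathcal O(\|x-x^*\|^2)$. If $x^*_G=0$, write $x_G=s\zeta_G+z$ with $z\perp\zeta_G$. Then
$$\|z\|^2\leqslant2\|x_G\|\,\psi_G(x),\qquad\text{and}\qquad\psi_G(x)\leqslant\frac{\|z\|^2}{2s}\ \text{ if }s>0.$$
Let $\bar x$ be obtained from $x^*$ by replacing each vanishing group by $\sqrt\varepsilon\,\zeta_G$.

In the second case, the first inequality and (4) give $\|z\|=\mathcal O(\varepsilon^{3/4})$ on $K_\varepsilon$. The second inequality gives $F-F^*=\mathcal O(\varepsilon)$ on the ball with center $\bar x$ and radius $\varepsilon^{3/4}$. Hence $\theta=\frac34$. In the third case there is no component $z$, the radius can be taken equal to $\sqrt\varepsilon/2$, and $\theta=\frac12$. ∎

For example, let $F(x)=\frac12\|x-b\|^2+\|x\|$ with $\|b\|=1$ and $n\geqslant2$. Then $\mu_*=1$ and $\theta=\frac34$. The best friction is $5/\sqrt6$, with exponent $\sqrt{8/3}$, whereas [5] guarantees $\sqrt2$.

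For the LASSO, suppose that $x^*\neq0$ has some zero entries and that $|\zeta_i|<1$ at each of them. By (6), $\mu_*$ is the smallest eigenvalue of $A_S^\top A_S$, where $S$ is the support of $x^*$. The best friction is $3\sqrt{\mu_*/2}$.

The separability of the $\ell^1$ norm also lets us exhibit slow solutions directly, including solutions that start at rest.

**Proposition 2.** *For the LASSO with $\mu_*>0$, assume that $|\zeta_i|<1$. If $E(t_0)$ is small enough and $(x_i(t_0),\dot x_i(t_0))\neq(0,0)$, then $|x_i(t)|+\dot x_i(t)^2\asymp e^{-2\alpha t/3}$. In particular $E(t)\geqslant ce^{-2\alpha t/3}$ for some $c>0$.*

*Proof.* Let $\lambda=2\alpha/3$, $f(t)=(A^\top(b-Ax(t)))_i$ and $U=\frac12\dot x_i^2+|x_i|-fx_i+\lambda x_i\dot x_i$. Since $f-\ddot x_i-\alpha\dot x_i$ is a subgradient of $|\cdot|$ at $x_i$,
$$\dot U+\lambda U=-\Big(\dot f+\frac{\lambda^2}2\dot x_i\Big)x_i.$$
If $E(t_0)$ is small, then $\sup_t(|f|+\lambda|\dot x_i|)<1$. Hence $U\asymp|x_i|+\dot x_i^2$ and $|\dot U+\lambda U|\leqslant C\|\dot x\|U$. By Theorem 3, $\|\dot x\|$ is integrable, so $U\asymp e^{-\lambda t}$. Finally, $U\leqslant CE$ by (6). ∎

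### 4.2 Tameness cannot be dropped from Theorem 3

The following example is in the spirit of the rotating trajectories of [12]. On $\mathbb R^2=\mathbb C$, let
$$F(re^{i\varphi})=r^2\big(1+\delta-\delta\sin(\varphi+\log r)\big),\qquad F(0)=0.$$
The function $r^2\sin(\varphi+\log r)$ is $C^1$, with bounded Hessian away from $0$. For small $\delta>0$, $F$ is thus strongly convex with a Lipschitz gradient. Moreover $\mu_*=2$ and $w(\varepsilon)\asymp\sqrt\varepsilon$.

Along $x(t)=e^{(-1+i)t}$ we have $\nabla F(x)=(2+\delta-i\delta)x$. This curve therefore solves (1) with $\alpha=2+\delta<2\sqrt{\mu_*}$. Its exponent is $2$, while (2) would give $2+\delta$.

## 5 Proofs

In this section $x^*=0$ and $F^*=0$.

### 5.1 Proof of Theorem 1

We equip $\mathbb R^{2n}$ with the form $\omega=\sum_idx_i\wedge dv_i$ and use the following result.

**Non-squeezing theorem** (Gromov [13])**.** *If a smooth embedding preserving $\omega$ maps an open Euclidean ball of radius $R$ into the cylinder $\{x_1^2+v_1^2\leqslant R'^2\}$, then $R\leqslant R'$.*

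Let $F_j\geqslant F$ be the convolutions of $F$ with a sequence of even mollifiers. Let $\Phi_j$ map $(x(t_0),\dot x(t_0))$ to $(x(T),\dot x(T))$ along the ODE (1) for $F_j$. The energy is non increasing and $F_j$ is coercive, so $\Phi_j$ is a smooth embedding defined on all of $\mathbb R^{2n}$.

Let $\xi_1,\xi_2$ solve the linearized equation $\ddot\xi+\alpha\dot\xi+\nabla^2F_j(x)\xi=0$. As the Hessian is symmetric, $W=\langle\xi_1,\dot\xi_2\rangle-\langle\dot\xi_1,\xi_2\rangle$ satisfies $\dot W=-\alpha W$. Hence $\Phi_j^*\omega=e^{-\Gamma(T)}\omega$, and $\Psi_j=e^{\Gamma(T)/2}\Phi_j$ preserves $\omega$.

Let $\varepsilon_j>0$ be the maximum of $F(x)+\frac12\|v\|^2$ over $(x,v)\in\Phi_j(B)$. Applying the same orthogonal map to $x$ and $v$ preserves $\omega$. We may therefore assume that $w(\varepsilon_j)$ is attained in the direction of the first coordinate. The projection of $\Psi_j(B)$ on the plane $(x_1,v_1)$ then lies in a rectangle with sides
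$$\ell_1=e^{\Gamma(T)/2}\,w(\varepsilon_j),\qquad\ell_2=2e^{\Gamma(T)/2}\sqrt{2\varepsilon_j}.$$
Translations and the maps $(x_1,v_1)\mapsto(cx_1,v_1/c)$ preserve $\omega$. They turn this rectangle into a centered square of the same area, which lies in the disc of squared radius $\ell_1\ell_2/2$. The non-squeezing theorem gives
$$R^2\leqslant e^{\Gamma(T)}\,w(\varepsilon_j)\sqrt{2\varepsilon_j}.\tag{7}$$

Choose a trajectory for $F_j$ which starts in $B$ and attains $\varepsilon_j$. By Lemma 1, a subsequence of these trajectories converges to a solution for $F$ starting in $B$. Along this subsequence, $\varepsilon_j\to E(T)$. This limit is positive by (7), and we conclude by continuity of $w$. ∎

### 5.2 Proof of Theorem 2

If $\pm g_0\in\partial F(0)$ with $g_0\neq0$, then $F(x)\geqslant|\langle g_0,x\rangle|$, so $w(\varepsilon)\leqslant2\varepsilon/\|g_0\|$. By Lemmas 2 and 3, it suffices to prove (5) with $p=\frac23$. We do so by the argument of [5].

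Quasi-strong convexity gives $\frac d{d\tau}\big(F(\tau x)/\tau\big)\geqslant\frac\mu2\|x\|^2$ for a.e. $\tau>0$. Hence $F(x)\geqslant\frac\mu2\|x\|^2$. Let $\lambda=2\alpha/3$, so that $\lambda^2\leqslant2\mu$, and let
$$\mathcal E=F(x)+\frac12\|\lambda x+\dot x\|^2-\frac{\lambda^2}4\|x\|^2.$$
Then $\frac12\|\lambda x+\dot x\|^2\leqslant\mathcal E\leqslant CE$, and
$$\dot{\mathcal E}+\lambda\mathcal E=\lambda\Big(F(x)-\langle g,x\rangle+\frac{\lambda^2}4\|x\|^2\Big)\leqslant0.$$
For $s\geqslant t$ we get $\|\lambda x(s)+\dot x(s)\|\leqslant C\sqrt{E(t)}\,e^{-\lambda(s-t)/2}$. Integrating the derivative of $e^{\lambda s}x(s)$ over $[t,T]$ gives
$$\|x(T)\|\leqslant C\sqrt{E(t)}\,e^{-\lambda(T-t)/2}.$$
The same bound follows for $\|\dot x(T)\|$. Since $F(x)\leqslant\mathcal E+\frac{\lambda^2}4\|x\|^2$, this proves (5). ∎

### 5.3 An approximate Euler inequality

If $F$ is smooth and $F(\tau^\Theta x)=\tau F(x)$ for a diagonal matrix $\Theta$, then Euler's identity reads $\langle\nabla F(x),\Theta x\rangle=F(x)$. We show that tame convex functions satisfy a one-sided, approximate version of this identity. The proof normalizes the sublevel sets by ellipsoids, as is customary for the Monge-Ampère equation.

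**Lemma 4.** *Let $F$ be tame with $\mu_*>0$. In suitable orthonormal coordinates, there exist $\Theta=\operatorname{diag}(\theta_i)$ with $\frac12\leqslant\theta_i\leqslant\theta$, and $\kappa,\varepsilon_0>0$, with the following property. Write $x=u+y$, where $u$ is the projection of $x$ on the coordinates such that $\theta_i=\frac12$. For each $\varepsilon\in(0,\varepsilon_0]$, and for $\eta=\varepsilon^\kappa$, there are a matrix $M$ and a vector $m$ such that*
$$\|M-\Theta\|\leqslant\eta,\qquad\|m\|\leqslant\eta\sqrt\varepsilon,\tag{8}$$
*and such that, for all $x\in K_\varepsilon$ and $g\in\partial F(x)$,*
$$\|y\|\leqslant\eta\sqrt\varepsilon,\qquad\langle g,Mx+m\rangle\geqslant F(x)-\eta\,\varepsilon.\tag{9}$$

*Proof.* **Step 1: normalization.** Let $\mathbb B$ be the unit ball. By John's ellipsoid theorem for symmetric convex bodies, there are an orthogonal matrix $Q_\varepsilon$ and a positive diagonal matrix $D_\varepsilon=\operatorname{diag}(d_i(\varepsilon))$ such that $N_\varepsilon=Q_\varepsilon D_\varepsilon$ satisfies
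$$N_\varepsilon\mathbb B\subset K_\varepsilon-K_\varepsilon\subset\sqrt n\,N_\varepsilon\mathbb B.\tag{10}$$
By (T1), we can choose them definable for small $\varepsilon$. By (T2), $Q_\varepsilon$ has a limit as $\varepsilon\to0$, and $d_i(\varepsilon)\sim c_i\varepsilon^{\theta_i}$. We choose the coordinates so that $Q_\varepsilon\to I$.

By (10), $\min_id_i\leqslant w\leqslant\sqrt n\min_id_i$, so $\max_i\theta_i=\theta$. By (4), $d_i=\mathcal O(\sqrt\varepsilon)$, so $\theta_i\geqslant\frac12$. Since $0\in K_\varepsilon$, each $x\in K_\varepsilon$ can be written as $x=D_\varepsilon X+(Q_\varepsilon-I)D_\varepsilon X$ with $\|X\|\leqslant\sqrt n$. It follows that
$$\max_{x\in K_\varepsilon}\|y\|=o(\sqrt\varepsilon).\tag{11}$$

**Step 2: the normalized sublevel sets converge.** Let $H_\varepsilon(X)=F(N_\varepsilon X)/\varepsilon$. For $\tau\in(0,1]$, let $\Omega_\varepsilon(\tau)=\{H_\varepsilon\leqslant\tau\}\subset\sqrt n\,\mathbb B$.

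Fix $\tau$. At each point, the support function of $\Omega_\varepsilon(\tau)$ is a bounded definable function of $\varepsilon$, so it converges as $\varepsilon\to0$. These support functions are $\sqrt n$-Lipschitz, so they converge uniformly on the sphere. Thus $\Omega_\varepsilon(\tau)$ converges for the Hausdorff distance.

By (10), the limit of $\Omega_\varepsilon(1)$ has width at least $1$ in every direction, so it has an interior point $Z$. Comparing support functions, we find $d>0$ such that $Z+d\,\mathbb B\subset\Omega_\varepsilon(1)$ for all small $\varepsilon$.

**Step 3: comparison of two heights.** Fix $\sigma,\delta\in(0,1)$ with $1/\delta\in\mathbb N$. We claim that, for small $\varepsilon$,
$$H_{\sigma\varepsilon}\big((1-\delta)X+\delta Z\big)\leqslant H_\varepsilon(X)+2\delta\qquad\text{for all }X\in\Omega_\varepsilon(1).\tag{12}$$
By Step 2, when $\varepsilon$ is small, the Hausdorff distance between $\Omega_\varepsilon(\tau)$ and $\Omega_{\sigma\varepsilon}(\tau)$ is at most $\delta d$ for each $\tau\in\{\delta,2\delta,\dots,1\}$. Given $X$, choose such a $\tau$ with $H_\varepsilon(X)\leqslant\tau\leqslant H_\varepsilon(X)+\delta$. Write $X=X'+\Delta$ with $X'\in\Omega_{\sigma\varepsilon}(\tau)$ and $\|\Delta\|\leqslant\delta d$. Then
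$$(1-\delta)X+\delta Z=(1-\delta)X'+\delta Z',\qquad Z'=Z+\tfrac{1-\delta}\delta\Delta\in\Omega_{\sigma\varepsilon}(1).$$
By convexity, the left side of (12) is at most $(1-\delta)\tau+\delta$. This proves the claim.

Define the affine map $S(x)=N_{\sigma\varepsilon}\big((1-\delta)N_\varepsilon^{-1}x+\delta Z\big)$. Inequality (12) gives $F(S(x))\leqslant\sigma F(x)+2\delta\varepsilon$ on $K_\varepsilon$. Define $M$ and $m$ by $Mx+m=(x-S(x))/(1-\sigma)$. For $x\in K_\varepsilon$ and $g\in\partial F(x)$,
$$\langle g,Mx+m\rangle\geqslant\frac{F(x)-F(S(x))}{1-\sigma}\geqslant F(x)-\frac{2\delta}{1-\sigma}\,\varepsilon.$$
Since $N_{\sigma\varepsilon}Z\in K_\varepsilon$, (4) gives $\|m\|\leqslant C\delta\sqrt\varepsilon/(1-\sigma)$, with $C$ depending only on $F$. Finally,
$$M=\frac{I-(1-\delta)\,Q_{\sigma\varepsilon}D_{\sigma\varepsilon}D_\varepsilon^{-1}Q_\varepsilon^\top}{1-\sigma}\ \xrightarrow[\varepsilon\to0]{}\ \operatorname{diag}\Big(\frac{1-(1-\delta)\sigma^{\theta_i}}{1-\sigma}\Big).$$
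Given $\eta>0$, choose first $\sigma$ close to $1$, and then $\delta$ small. Together with (11), this shows that for each *fixed* $\eta>0$, conditions (8) and (9) can be met for all small $\varepsilon$.

**Step 4: a power rate.** Let $\eta(\varepsilon)$ be the infimum of the $\eta>0$ for which some pair $(M,m)$ satisfies (8) and (9). The matrix $\Theta$ is fixed and the subdifferential is a local object, so $\eta(\cdot)$ is definable near $0$ by (T1). It tends to $0$ by Step 3. By (T2), there is $\kappa>0$ such that $\eta(\varepsilon)<\varepsilon^\kappa$ for small $\varepsilon$. Conditions (8) and (9) get weaker as $\eta$ increases, so they can be met with $\eta=\varepsilon^\kappa$. ∎

Along the trajectories, Lemma 4 gives an inequality of virial type.

**Lemma 5.** *Let $x$ be a solution, for any friction, with $\varepsilon:=E(s)\in(0,\varepsilon_0]$. Let $J=\langle Mx+m,\dot x\rangle$, with $M$ and $m$ given by Lemma 4 at height $\varepsilon$. Then, on $[s,s+1]$,*
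$$J=\frac12\langle u,\dot u\rangle+\mathcal O(\varepsilon^{1+\kappa}),\qquad\dot J+\alpha J\leqslant\frac12\|\dot u\|^2+\theta\|\dot y\|^2-F(x)+\mathcal O(\varepsilon^{1+\kappa})\quad\text{a.e.},$$
*with constants that depend only on $F$.*

*Proof.* For $t\geqslant s$ we have $x(t)\in K_\varepsilon$ and $\|x(t)\|+\|\dot x(t)\|=\mathcal O(\sqrt\varepsilon)$. The first estimate follows from
$$Mx+m-\tfrac12u=(M-\Theta)x+\Theta y+m=\mathcal O(\varepsilon^{1/2+\kappa}).$$
The second follows from $\dot J+\alpha J=\langle M\dot x,\dot x\rangle-\langle g,Mx+m\rangle$, together with (8) and (9). ∎

### 5.4 Proof of Theorem 3

Let $\bar r=2\alpha/(1+2\theta)$, so that $\bar r\leqslant\alpha$. Let $\nu(r)=\frac r2\big(\alpha-\frac r2\big)$, which is increasing on $(0,\alpha]$. We have $\nu(\bar r)=2\theta\alpha^2/(1+2\theta)^2$. Therefore:

- if $\alpha<\alpha_*$, then $\rho=\bar r$ and $\nu(\rho)<\mu_*$;
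- if $\alpha=\alpha_*$, then $\rho=\bar r$ and $\nu(\rho)=\mu_*$;
- if $\alpha>\alpha_*$, then $\rho<\bar r$ and $\nu(\rho)=\mu_*$.

**Step 1: the Lyapunov energy.** For $r\in(0,\bar r]$, define
$$\begin{aligned}\mathcal E_r&=E+\frac r2\langle u,\dot u\rangle-\frac{r(\alpha-r)}4\|u\|^2\\&=F(x)-\frac{\nu(r)}2\|u\|^2+\frac12\Big\|\dot u+\frac r2u\Big\|^2+\frac12\|\dot y\|^2.\end{aligned}\tag{13}$$
By (4), $|\mathcal E_r|\leqslant CE$ when $E\leqslant\varepsilon_0$.

Let $\varepsilon=E(s)\in(0,\varepsilon_0]$. On $[s,s+1]$, set $\widetilde{\mathcal E}=E+rJ-\frac{r(\alpha-r)}4\|u\|^2$. By Lemma 5, $\widetilde{\mathcal E}=\mathcal E_r+\mathcal O(\varepsilon^{1+\kappa})$. We differentiate using (3) and Lemma 5. The terms in $F(x)$ cancel, and we are left with
$$\frac{d\widetilde{\mathcal E}}{dt}+r\widetilde{\mathcal E}\leqslant-(\alpha-r)\Big\|\dot u+\frac r2u\Big\|^2-\Big(\alpha-\frac{1+2\theta}2\,r\Big)\|\dot y\|^2+\mathcal O(\varepsilon^{1+\kappa}).$$
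The first two terms on the right are non positive because $r\leqslant\bar r\leqslant\alpha$. Multiplying by $e^{r(t-s)}$ and integrating over $[s,s+1]$, we obtain
$$e^r\,\mathcal E_r(s+1)\leqslant\mathcal E_r(s)+CE(s)^{1+\kappa}\qquad\text{whenever }E(s)\leqslant\varepsilon_0.\tag{14}$$
The case $E(s)=0$ is trivial.

**Step 2: upper bound at small energy.** Assume moreover that $\nu(r)<\mu_*$, and choose $\mu'\in(\nu(r),\mu_*)$. Near $0$ we have $F(x)\geqslant\frac{\mu'}2\|u\|^2$. The second line of (13) then shows that $\mathcal E_r\asymp E$ at small energy, and (14) becomes
$$\mathcal E_r(s+1)\leqslant e^{-r}\big(1+C'E(s)^\kappa\big)\,\mathcal E_r(s).\tag{15}$$
Choose $\varepsilon_1>0$ such that this holds for $E(s)\leqslant\varepsilon_1$, and such that $1+C'\varepsilon_1^\kappa\leqslant e^{r/2}$.

Let $E(t)\leqslant\varepsilon_1$. Iterating (15) gives $E(t+k)\leqslant Ce^{-rk/2}\varepsilon_1$ for $k\in\mathbb N$. The product $\prod_k(1+C'E(t+k)^\kappa)$ is thus bounded independently of the solution. Iterating (15) again, and using that $E$ is non increasing, we get
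$$E(T)\leqslant Ce^{-r(T-t)}E(t)\qquad\text{for all }T\geqslant t.\tag{16}$$

**Step 3: upper bound on $B$.** Let $\lambda=2\alpha/3$ and $V=E+\lambda\langle x,\dot x\rangle+\frac{\lambda\alpha}2\|x\|^2\geqslant0$. By convexity,
$$\dot V=-\frac\lambda2\|\dot x\|^2-\lambda\langle g,x\rangle\leqslant-\lambda E.$$
Hence $\lambda(t-t_0)E(t)\leqslant V(t_0)$. All the solutions starting in $B$ thus satisfy $E\leqslant\varepsilon_1$ after a common time. As $E$ is non increasing, they satisfy (16) for all $t_0\leqslant t\leqslant T$, with a larger constant.

We may take $r=\rho$ if $\alpha<\alpha_*$, and any $r\in(0,\rho)$ otherwise. This proves all the upper bounds.

**Step 4: lower bound for $\alpha\leqslant\alpha_*$.** Theorem 1 gives $E_B(t)\geqslant ce^{-\bar rt}=ce^{-\rho t}$. If $\alpha<\alpha_*$, then (16) with $r=\rho$ is exactly (5). Lemmas 3 and 2 then provide the announced solution.

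**Step 5: lower bound for $\alpha>\alpha_*$.** Here $\mu_*$ is finite. Let $r\in(\rho,\bar r]$ with $r<(1+\kappa)\rho$, and choose $r'<\rho$ such that $r<(1+\kappa)r'$.

Take points $x_j\to0$, $x_j\neq0$, such that $2F(x_j)/\|x_j\|^2\to\mu_*$. By (9) with $\varepsilon=F(x_j)$, we have $\|u_j\|\sim\|x_j\|$. Consider a solution with initial condition $(x_j,-\frac r2u_j)$. Its initial energy is $e_j\asymp\|x_j\|^2$. Since $\nu(r)>\mu_*$, there is $c>0$ such that, for large $j$,
$$\mathcal E_r(t_0)=F(x_j)-\frac{\nu(r)}2\|u_j\|^2\leqslant-c\,e_j.$$
We sum (14), and we bound the errors by (16) with $r'$ in place of $r$. For all $k\in\mathbb N$,
$$e^{rk}\,\mathcal E_r(t_0+k)\leqslant-c\,e_j+Ce_j^{1+\kappa}\sum_{l\geqslant0}e^{(r-(1+\kappa)r')l}.$$
The series converges. Fix $j$ so large that the right side is negative and the initial condition lies in $B$, which is centered at the origin. Since $|\mathcal E_r|\leqslant CE$, we get $E(t_0+k)\geqslant c'e^{-rk}$ for all $k$, with $c'>0$. By monotonicity, $E_B(t)\geqslant c''e^{-rt}$ for some $c''>0$. As $r$ can be taken arbitrarily close to $\rho$, the proof is complete. ∎

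### 5.5 Proof of Theorem 4

All constants below are uniform over the solutions starting in $B$. By (4), these solutions satisfy $\|x\|\,\|\dot x\|\leqslant CE$.

We begin with a rough bound. Let $\lambda=2a/3$ and $V=E+\frac\lambda t\langle x,\dot x\rangle$. Then $V=(1+\mathcal O(1/t))E$, and convexity gives $\dot V\leqslant-\frac\lambda tE+\frac C{t^2}E$. Hence $\dot V\leqslant-\frac\lambda{2t}V$ for large $t$, so that $E(t)\leqslant Ct^{-a/3}$.

Now let $\mathcal E=E+\frac q{2t}\langle u,\dot u\rangle$. Choose $t_1$ such that $E\leqslant\varepsilon_0$ and $E/2\leqslant\mathcal E\leqslant2E$ for $t\geqslant t_1$. Let $s\geqslant t_1$, with $\varepsilon=E(s)>0$. On $[s,s+1]$, set $\widetilde{\mathcal E}=E+\frac qtJ$. By Lemma 5, $J=\mathcal O(\varepsilon)$ and $\widetilde{\mathcal E}=\mathcal E+\mathcal O(\varepsilon^{1+\kappa}/s)$. Moreover,
$$\frac{d\widetilde{\mathcal E}}{dt}+\frac qt\widetilde{\mathcal E}\leqslant\frac1t\Big(\frac{1+2\theta}2\,q-a\Big)\|\dot x\|^2+C\varepsilon\Big(\frac1{s^2}+\frac{\varepsilon^\kappa}s\Big).$$
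The first term on the right vanishes by the choice of $q$. We multiply by $t^q$, integrate over $[s,s+1]$, and use the rough bound:
$$(s+1)^q\,\mathcal E(s+1)\leqslant\big(1+Cs^{-2}+Cs^{-1-\kappa a/3}\big)\,s^q\,\mathcal E(s).$$
The product of these factors over $s,s+1,s+2,\dots$ is bounded uniformly in $s\geqslant t_1$. As $E$ is non increasing and $t_0>0$, it follows that $E(T)\leqslant C(t/T)^qE(t)$ for all $t_0\leqslant t\leqslant T$. This is (5) for $\Gamma(t)=a\log(t/t_0)$, and Lemmas 3 and 2 conclude. ∎

## References

[1] V. Apidopoulos, J.-F. Aujol, and Ch. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\leqslant3$. *SIAM Journal on Optimization*, 28(1):551–574, 2018.

[2] V. Apidopoulos, N. Ginatta, and S. Villa. Convergence rates for the Heavy-Ball continuous dynamics for non-convex optimization, under Polyak-Łojasiewicz condition. arXiv:2107.10123, 2021.

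[3] M.-C. Arnaud, V. Humilière, and C. Viterbo. Higher dimensional Birkhoff attractors. Preprint, 2024.

[4] J.-F. Aujol, Ch. Dossal, and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM Journal on Optimization*, 29(4):3131–3153, 2019.

[5] J.-F. Aujol, Ch. Dossal, and A. Rondepierre. Convergence rates of the Heavy-Ball method for quasi-strongly convex optimization. Version of April 16, 2020.

[6] J.-F. Aujol, Ch. Dossal, and A. Rondepierre. Convergence rates of the Heavy-Ball method under the Łojasiewicz property. *Mathematical Programming*, 198, 2023.

[7] J.-F. Aujol, Ch. Dossal, H. Labarrière, and A. Rondepierre. Heavy Ball momentum for non-strongly convex optimization. arXiv:2403.06930, 2024.

[8] A. Cabot, H. Engler, and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Transactions of the AMS*, 361, 2009.

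[9] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

[10] D. Drusvyatskiy and A.S. Lewis. Generic nondegeneracy in convex optimization. *Proceedings of the AMS*, 139, 2011.

[11] G. França, J. Sulam, D.P. Robinson, and R. Vidal. Conformal symplectic and relativistic optimization. *Advances in Neural Information Processing Systems*, 33, 2020.

[12] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[13] M. Gromov. Pseudo holomorphic curves in symplectic manifolds. *Inventiones Mathematicae*, 82:307–347, 1985.

[14] S.B. Kuksin. Infinite-dimensional symplectic capacities and a squeezing theorem for Hamiltonian PDE's. *Communications in Mathematical Physics*, 167, 1995.

[15] J. Liang, J. Fadili, and G. Peyré. Activity identification and local linear convergence of Forward–Backward-type methods. *SIAM Journal on Optimization*, 27(1), 2017.

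[16] R. McLachlan and M. Perlmutter. Conformal Hamiltonian systems. *Journal of Geometry and Physics*, 39, 2001.

[17] C. Miller. Exponentiation is hard to avoid. *Proceedings of the AMS*, 122:257–259, 1994.

[18] M. Muehlebach and M.I. Jordan. Optimization with momentum: dynamical, control-theoretic, and symplectic perspectives. *Journal of Machine Learning Research*, 22, 2021.

[19] D. Pasechnyuk-Vilensky and M. Takáč. Exact (non-)accelerations of Heavy-Ball discretizations. arXiv:2611.13584, 2026.

[20] B.T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

[21] W. Su, S. Boyd, and E.J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17, 2016.
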